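# How many i.i.d. observations are locally identically distributed data worth?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conversion of $T$ locally identically distributed observations into an i.i.d. sample from the density at a given point of time, with the error measured in total variation. The observations are indexed by a regular grid of dimension $d\le 4$. Their densities are defined on $[0,1]^p$, are bounded away from zero, and have known Hölder smoothness $\gamma$ in time and $s$ in the argument. We find, up to a constant factor, the size of the largest sample that can be simulated uniformly over this class. For independent observations the size is $T^{2\gamma/(2\gamma+d)}$ when $s\ge p/2$. When $s<p/2$ and optimal bias reduction in time calls for negative weights, the exponent is strictly smaller, and we give it explicitly. When the pairwise β-mixing coefficients are only assumed to be uniformly summable, the size is $(T\log T)^{2/(2+d/\gamma+p/s)}$. This size is reached by resampling from a modified time localized kernel estimator, and it cannot be improved under $k$-wise independence for any fixed $k$.

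**Key Words:** Bernoulli factory, Le Cam deficiency, mixing coefficients, smoothed bootstrap, spatial data, time series data.

**Short title:** Effective sample size under drift

## 1 Introduction

Suppose that we observe random vectors $X^1,\dots,X^T\in[0,1]^p$ at time points $\tau(1),\dots,\tau(T)\in[0,1]^d$. The density of $X^t$ is $g_{\tau(t)}$, where $g_u$ changes smoothly with $u$. Klemelä (2006) calls such data *locally identically distributed*. He estimates the true density $g=g_{\tau_0}$, at a given time point $\tau_0$, with a time localized kernel estimator.

We ask whether the data can be made identically distributed. For how large $n$ can one compute, without knowing the densities, vectors $Y^1,\dots,Y^n$ whose joint distribution is close to $g^{\otimes n}$ in total variation? Every test and confidence set designed for i.i.d. data remains approximately valid for such vectors. We call the largest possible $n$ the effective sample size.

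Consider an independent time series and its current density, so that $d=1$ and $\tau_0=1$. Let the drift have Hölder smoothness $\gamma>1$. The last $n$ observations pass for an i.i.d. sample when $n=o(T^{2/3})$. On the other hand, any fixed probability under $g$ can be estimated as accurately as from $T^{2\gamma/(2\gamma+1)}$ i.i.d. observations. That estimator extrapolates with negative weights, and an observation cannot be selected with a negative probability.

The cost of this obstruction depends on the smoothness $s$ of the densities as functions of $x$. For densities bounded away from zero, Theorem 1 shows that the effective sample size is
$$
T^{\frac{2\gamma}{2\gamma+1}}\quad\text{when } s\ge \frac p2,
\qquad\qquad
T^{\frac{2\gamma(p+2s)}{3\gamma p+2s(\gamma+2)}}\quad\text{when } s< \frac p2 .
$$
The theorem covers all interior and boundary points $\tau_0$ for grids of dimension $d\le4$.

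Klemelä does not assume independence, and he restricts only the mixing coefficients of pairs of observations. Under a uniform version of his β-mixing assumption, Theorem 2 gives the effective sample size $(T\log T)^{2/(2+d/\gamma+p/s)}$. The logarithm is a gain, and its power is exact.

Earlier work on drifting densities concerns estimation. Mazzetto and Upfal (2023) find minimax risks under drift, and Efromovich (2007) treats the related problem of conditional densities with anisotropic smoothness. Drawing from an estimator with the usual anisotropic rate, and applying the Hellinger bound for products, gives $n=o(T^{2/(2+d/\gamma+p/s)})$. Both of our theorems improve on this.

Our criterion is a deficiency in the sense of Le Cam (1964). The closest problem known to us is sample amplification, where an i.i.d. sample is converted to a larger one; see Axelrod et al. (2020, 2022). Han and Niles-Weed (2024) show that shuffled non-identically distributed data are close to an i.i.d. sample from the average density. We use their theorem, but it does not remove the bias of the average. Robert and Stoehr (2024) simulate mixtures with negative weights when the components are known. Our components are unknown, and our construction is a Bernoulli factory in the spirit of Keane and O'Brien (1994). For $p=1$ the critical smoothness $s=1/2$ is familiar from asymptotic equivalence; see Nussbaum (1996).

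Section 2 contains the definitions and the result for independent observations. Section 3 treats dependent observations. Two lemmas are proved in the appendices.

We write $a_T\asymp b_T$ when the ratio is bounded away from zero and infinity, and $\|P-P'\|_{tot}=\sup_A|P(A)-P'(A)|$. Positive constants $c,C$ may depend on the parameters of the model, but not on $T$ or on the numbers $\delta,R$ of Definition 2. Inequalities are asserted for sufficiently large $T$. The norm $\|f\|_{C^\gamma}$ is the sum of the supremum norms of the derivatives of order less than $\gamma$ and of the Hölder seminorms, with exponent $\gamma-\lceil\gamma\rceil+1$, of the highest of these derivatives.

## 2 Simulation of an i.i.d. sample from independent observations

### 2.1 Locally identically distributed observations and the effective sample size

Let $\mathbf T=[0,1]^d$, where $1\le d\le4$. Let $T=N^d$, and let $\tau(1),\dots,\tau(T)$ enumerate the grid $\{1/N,\dots,1\}^d$. We fix $\tau_0\in\mathbf T$, $\gamma>0$, $s>0$ and $L>1$. These parameters are known.

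**Definition 1** *The class $\mathcal G$ consists of the collections $G=(g_u)_{u\in\mathbf T}$ of densities on $[0,1]^p$ such that, for all $u$ and $x$,*
$$
1/2\le g_u(x)\le2,\qquad \|g_u\|_{C^s}\le L,\qquad \|u\mapsto g_u(x)\|_{C^\gamma}\le L .
$$
*A model $\mathcal P$ is a set of pairs $(G,P)$, where $G\in\mathcal G$ and $P$ is a distribution of $(X^1,\dots,X^T)$ under which $X^t$ has density $f_t=g_{\tau(t)}$. We denote $g=g_{\tau_0}$.*

**Definition 2** *Let*
$$
\Delta_T(n)=\inf_{\mathcal K}\ \sup_{(G,P)\in\mathcal P}\|\mathcal KP-g^{\otimes n}\|_{tot},
$$
*where the infimum is over Markov kernels from $([0,1]^p)^T$ to $([0,1]^p)^n$. A sequence $n_T$ is the effective sample size of $\mathcal P$ when*
$$
\lim_{\delta\to0}\ \limsup_{T\to\infty}\Delta_T(\lfloor\delta n_T\rfloor)=0 \tag{1}
$$
*and*
$$
\lim_{R\to\infty}\ \liminf_{T\to\infty}\Delta_T(\lfloor Rn_T\rfloor)=1. \tag{2}
$$

**Remark 1** The function $\Delta_T$ is nondecreasing. Thus the error tends to zero when $n/n_T\to0$, and to one when $n/n_T\to\infty$.

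**Remark 2** It suffices to simulate a Poisson process with intensity $\nu g$, where $\nu\ge2n$. With probability at least $1-e^{-cn}$ it has at least $n$ points, and $n$ of them, chosen at random, have distribution $g^{\otimes n}$.

For a cube $E$ with side $h$, let $\Pi_E$ be the $L_2(E)$-projection onto the polynomials of degree less than $s$, and let $K_E(x,y)$ be its kernel. Scaling and Taylor's theorem give
$$
|K_E|\le Ch^{-p},\qquad \sup_E|\Pi_EF-F|\le Ch^s\|F\|_{C^s}. \tag{3}
$$

### 2.2 Results

Let $\ell_i=\min(\gamma,1)$ if the $i$th coordinate of $\tau_0$ is $0$ or $1$, and let $\ell_i=\min(\gamma,2)$ otherwise. This is the order of the bias of a plain local average in direction $i$. Define
$$
\kappa=\sum_{i=1}^d\frac1{\ell_i},\qquad
\omega=\frac{(p/s-2)_+}{\kappa+3},\qquad
\kappa^*=\frac{d/\gamma+\omega\kappa}{1+\omega}.
$$

**Theorem 1** *Let $\mathcal P$ consist of all the pairs in Definition 1 for which $X^1,\dots,X^T$ are independent. The effective sample size of $\mathcal P$ is*
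$$
n_T=T^{2/(2+\kappa^*)} .
$$

**Remark 3** Shuffling the observations near $\tau_0$ gives the exponent $2/(2+\kappa)$. The estimation of a single probability corresponds to the exponent $2/(2+d/\gamma)$. When $\kappa>d/\gamma$, Theorem 1 improves on the first exponent for every $s>0$, and it reaches the second exactly when $s\ge p/2$. For example, let $d=1$, $\tau_0=1$, $\gamma=2$, $s=1$ and $p=4$. The two exponents are $2/3$ and $4/5$, and $n_T=T^{3/4}$.

**Proof.** We prove (1) by rejection sampling. Observations very close to $\tau_0$ serve as proposals, and more distant observations decide which proposals are accepted. After that we prove (2).

**Scales.** Let
$$
b=n_T^{-1/(2\gamma(1+\omega))},\qquad \lambda=b^{\gamma\omega},\qquad m=Tb^d,\qquad a_i=b\lambda^{1/\ell_i}.
$$
Substitution gives
$$
\lambda b^\gamma=n_T^{-1/2},\qquad
\prod_{i=1}^d Na_i=m\lambda^\kappa=n_T,\qquad
m/\lambda=b^{-\gamma\max(2,\,p/s)} . \tag{4}
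$$
Since $d-\kappa\le d/2\le2$,
$$
(Nb\lambda)^d=n_T\lambda^{d-\kappa}\ge b^{-2\gamma}\to\infty. \tag{5}
$$
This is the only use of $d\le4$. We also have $Na_i\to\infty$. Indeed, $a_i\ge b\lambda$ when $\gamma\ge1$, and all $a_i$ are equal when $\gamma<1$.

**Bias.** Fix a small $\delta>0$. Let $W_0$ be the set of grid points $u$ with $|u_i-\tau_{0i}|\le\delta a_i$ for all $i$. Then $|W_0|\asymp\delta^dn_T$.

Let $Q$ and $J$ be the constants of Lemma 1 below. Put $b_r=Q^rb$ for $0\le r\le r_T$, where $r_T$ is the largest integer with $b_{r_T}\le\sqrt b$. Then $r_T\asymp\log T$. Let $W_{r,1},\dots,W_{r,J}$ be the windows of Lemma 1 at scale $b_r$. All the windows, including $W_0$, are disjoint. Denote by $F_0$ and $F_{r,i}$ the averages of $g_u$ over $W_0$ and $W_{r,i}$.

Let $v=(u-\tau_0)/b_r$. For $1\le|\alpha|<\gamma$, the average of $v^\alpha$ over $W_0$ is at most $\delta\lambda$ in absolute value:

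- If $|\alpha|\ge2$, this follows from $|v_i|\le\delta\lambda^{1/2}$.
- If $v^\alpha=v_i$ is a boundary coordinate, then $|v_i|\le\delta\lambda$.
- If $v^\alpha=v_i$ is an interior coordinate, symmetry bounds the average by $1/(Nb)$, and (5) applies.

We apply Lemma 1 to the functionals $\pi\mapsto \pi(\tau_0)-\operatorname{ave}_{W_0}\pi$ and $\pi\mapsto\operatorname{ave}_{W_0}\pi$. This gives linear combinations with known coefficients,
$$
\Gamma_r=\sum_ic_{r,i}F_{r,i},\qquad \Phi_r=\sum_ic'_{r,i}F_{r,i},
$$
where $\sum_i|c_{r,i}|\le C\delta\lambda$, $\sum_i|c'_{r,i}|\le C$ and $\sum_ic'_{r,i}=1$.

The remainder of the Taylor expansion of $u\mapsto g_u(x)$ at $\tau_0$ is at most $C\lambda b^\gamma$ on $W_0$, and at most $Cb_r^\gamma$ on $W_{r,i}$. Thus $|g-F_0-\Gamma_r|\le C\lambda b_r^\gamma$ and $|F_0-\Phi_r|\le Cb_r^\gamma$. Since $|\Gamma_r|\le C\lambda$,
$$
\left|\frac g{F_0}-1-\frac{\Gamma_r}{\Phi_r}\right|\le C\lambda b_r^\gamma=CQ^{\gamma r}n_T^{-1/2}. \tag{6}
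$$

**Poisson processes.** We shuffle the observations within each window. The $\chi^2$-divergence between two densities of one window is $O(b^{\min(\gamma,1)})$, and there are $O(\log T)$ windows. By Lemma 2 below, at the cost of $o(1)$ in total variation, we may treat the windows as independent i.i.d. samples from $F_0$ and $F_{r,i}$.

We retain a Poisson number of points from each sample. With a further error $o(1)$, this gives independent Poisson processes with intensities
$$
\nu F_0,\quad\text{where }\nu=|W_0|/2,\qquad\text{and}\qquad (m/2)F_{r,i}.
$$
The points of the first process are the proposals.

From a process with $r=0$ we compute a histogram $\tilde g$ with $\asymp m^{1/2}$ equal cubes, truncated to $[1/2,2]$. Poisson tail bounds show that $\|\tilde g-g\|_\infty\le T^{-c}$ with probability tending to one. We condition on such a $\tilde g$.

**Acceptance decisions.** Partition $[0,1]^p$ into cubes of side $H$, and partition these further into cubes of side $h$, where $1/H=\lfloor m^{1/p}\rfloor$ and $H/h=\lceil\lambda^{-1/p}\rceil$. By (4) we have $m\lambda\ge1$, and
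$$
(H/h)^p\le C/\lambda,\qquad h^s+H^{2s}\le Cb^\gamma. \tag{7}
$$
In each cube $B$ of side $H$, number the proposals as $1,\dots,n_B$. The variable $n_B$ is Poisson with a bounded mean. Thus $P(\max_Bn_B>r_T)\le mC^{r_T}/r_T!\to0$, and on this event the output may be arbitrary.

Let $x$ be the $r$th proposal in $B$. We apply Lemma 3 below to the processes of scale $r$, restricted to $B$, with
$$
\Gamma=\Gamma_r/(\delta\lambda),\qquad\Phi=\Phi_r,\qquad y=\tilde g(x).
$$
The condition on $y$ holds because $\|F_{r,i}-g\|_\infty$, $\|\tilde g-g\|_\infty$ and the oscillation of $g$ on $B$ are bounded by negative powers of $T$. The lemma gives a variable $V$, and by (7), $|\delta\lambda V|\le C\delta\le1/2$. We accept $x$ with probability $(1+\delta\lambda V)/2$.

Two different proposals use either different cubes or different scales. Therefore the decisions are independent, given the proposals and $\tilde g$. Their success probabilities lie in $[1/4,3/4]$. By (6), (7) and Lemma 3, they differ from $g(x)/(2F_0(x))$ by at most $CQ^{\gamma r}n_T^{-1/2}$.

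Compare these decisions with independent ideal decisions, whose success probabilities are $g(x)/(2F_0(x))\in[1/5,4/5]$. The expected Kullback–Leibler divergence is at most
$$
\frac C{n_T}\sum_BE\big[n_BQ^{2\gamma n_B}\big]\le\frac C{n_T}\sum_BEn_B\le C\delta^d .
$$
The ideal decisions produce a Poisson process with intensity $\nu g/2$. Pinsker's inequality and Remark 2 give $\Delta_T(\lfloor\nu/4\rfloor)\le C\delta^{d/2}+o(1)$. Since $\nu\asymp\delta^dn_T$, we have proved (1).

**Impossibility when $s\ge p/2$.** Let $n=\lfloor Rn_T\rfloor$ and fix a kernel $\mathcal K$. Put $v=(u-\tau_0)/b$. Let $\chi$ be a smooth function supported in $[-1,1]^d$, with $0\le\chi\le1=\chi(0)$.

Now $m=n_T=b^{-2\gamma}$. Take a smooth $\psi\ne0$ on $[0,1]^p$ with $\int\psi=0$, and a small constant $c_0>0$. The collections
$$
g_u=1+\vartheta c_0b^\gamma\chi(v)\psi,\qquad \vartheta\in[0,1],
$$
belong to $\mathcal G$. The corresponding distributions of the data satisfy $\int(dP_\vartheta/dP_0)^2dP_0\le\exp(Cmb^{2\gamma})\le C$.

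Restrict $\vartheta$ to $\{1/M,\dots,1\}$. Chebyshev's inequality for the sample mean of $\psi$ gives disjoint sets $\mathcal A_\vartheta$ such that, under parameter $\vartheta$, $g^{\otimes n}(\mathcal A_\vartheta)\ge1-CM^2/R$. One of the sets has $\mathcal KP_0(\mathcal A_\vartheta)\le1/M$. By the Cauchy–Schwarz inequality, it has $\mathcal KP_\vartheta(\mathcal A_\vartheta)\le CM^{-1/2}$. The choice $M=\lfloor R^{1/3}\rfloor$ proves (2).

**Impossibility when $s<p/2$.** We keep the notation $n,\mathcal K,v,\chi$. We construct bumps which are positive at time $\tau_0$, but nonpositive at almost all the observed times.

Now $\lambda\to0$. Partition $[0,1]^p$ into $D=\lfloor b^{-\gamma/s}\rfloor^p$ equal cubes $B_j$. By (4), $D\asymp m/\lambda$ and $n/D\to0$. Let $\psi$ be smooth and compactly supported in $(0,1)^p$, with $0\le\psi\le1$ and $\bar\psi=\int\psi>0$. Let $\psi_j$ be its copy on $B_j$, with the same height. For a constant $\Lambda\ge1$ and for $\theta\in\{0,1\}^D$, define
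$$
A(u)=c_0b^\gamma\Big(\Lambda\lambda-\sum_{i=1}^d|v_i|^{\ell_i}\Big)\chi(v),
\qquad
g_u=1+A(u)\sum_{j=1}^D\theta_j\Big(\psi_j-\frac{\bar\psi}D\Big).
$$
On $\mathbf T$, each function $|v_i|^{\ell_i}$ is either a polynomial or equal to $|v_i|^\gamma$. Hence $\|A\|_{C^\gamma}\le Cc_0$ and $\|A\|_\infty\le Cc_0b^\gamma$, as soon as $\Lambda\lambda\le1$. Thus these collections belong to $\mathcal G$ for a small $c_0$ that does not depend on $\Lambda$.

Write $A_t=A(\tau(t))$ and $A_0=A(\tau_0)=c_0\Lambda n_T^{-1/2}$. The function $A$ is at most $A_0$, and it is positive only where $|u_i-\tau_{0i}|\le\Lambda^{1/\ell_i}a_i$ for all $i$. Its support contains at most $Cm$ grid points. Thus
$$
\sum_t(A_t)_+\le C\Lambda^\kappa n_TA_0,\qquad \frac1D\sum_t|A_t|\le\frac{CA_0}\Lambda, \tag{8}
$$
with $C$ independent of $\Lambda$.

Let $\theta$ be uniformly distributed. For a sample $Y=(Y^1,\dots,Y^n)$, let $O$ be the set of indexes of the cubes that contain a sample point. We use the statistic
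$$
S=\sum_{j\in O}(\theta_j-1/2)
$$
and the threshold $z=\bar\psi nA_0/24$. Note that $z\ge c\sqrt{Rn}$.

Suppose first that $Y\sim g^{\otimes n}$, given $\theta$. For $\iota\in\{0,1\}$, let $D_\iota$ be the number of cubes with $\theta_j=\iota$. Each of them has the same probability $q_\iota\le2/D$, and $q_1-q_0=A_0\bar\psi/D$. Put $\pi_\iota=1-(1-q_\iota)^n$. Then
$$
E(S\mid\theta)=\tfrac12D_1(\pi_1-\pi_0)+\tfrac12(D_1-D_0)\pi_0 .
$$
Here $\pi_1-\pi_0\ge n(q_1-q_0)/2$, so the first term is at least $2z$ when $D_1\ge D/3$. The second term is $O_P(n/\sqrt D)=o_P(\sqrt n)$. Changing one sample point changes $S$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}(S\mid\theta)\le n$. Therefore
$$
P(S>z)\ge1-C/R-o(1). \tag{9}
$$

Suppose next that $Y$ is produced by $\mathcal K$ from $X=(X^1,\dots,X^T)$. Changing $\theta_j$ from $0$ to $1$ multiplies the likelihood of $X$ by
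$$
\prod_t\left(1+\frac{A_t(\psi_j(X^t)-\bar\psi/D)}{f_t(X^t)}\right)\le e^{2w_j},
\qquad
w_j=\sum_{t:X^t\in B_j}(A_t)_++\frac1D\sum_t|A_t| .
$$
Given $X$, the output $Y$ is independent of $\theta$. Thus, given $X$, $Y$ and the other coordinates of $\theta$, the probability of $\theta_j=1$ is at most $(1+w_j)/2$.

Condition on $(X,Y)$, and reveal the variables $\theta_j$, $j\in O$, one at a time. Then $S$ is bounded by $\frac12\sum_{j\in O}w_j$ plus a martingale with variance at most $n$. By (8),
$$
\sum_{j\in O}w_j\le CnA_0\left(\Lambda^\kappa/R+1/\Lambda\right)\le z,
$$
when first $\Lambda$ and then $R$ are chosen large. Therefore $P(S>z)\le C/R$. Comparison with (9) shows that the error is at least $1-C/R-o(1)$ for some $\theta$. This proves (2). $\square$

The proof used three lemmas. Lemmas 1 and 3 are proved in the appendices. Lemma 2 is a special case of Theorem 1.2(1) of Han and Niles-Weed (2024).

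**Lemma 1** *Let $J=\lceil\gamma\rceil^d$, $Q=2\lceil\gamma\rceil+2$ and $1/N\le b\le1/(2Q)$. The set $\{u:b\le|u-\tau_0|_\infty<Qb\}$ contains disjoint sets $W_1,\dots,W_J$, each of at least $Tb^d$ grid points, with the following property. Every linear functional $\mathcal L$ on the polynomials $\pi$ of degree less than $\gamma$ can be written as*
$$
\mathcal L\pi=\sum_{i=1}^Jc_i\operatorname{ave}_{W_i}\pi,
\qquad
\sum_i|c_i|\le C\max_{|\alpha|<\gamma}\big|\mathcal L\big[((u-\tau_0)/b)^\alpha\big]\big| .
$$

**Lemma 2** *Let distributions $P_1,\dots,P_M$ satisfy $\chi^2(P_i\|P_j)\le\rho$ for all $i,j$. Draw independently one observation from each, and permute the observations uniformly at random. The $\chi^2$-divergence of the resulting distribution from $(M^{-1}\sum_iP_i)^{\otimes M}$ is at most $10\sum_{j=2}^M\rho^j$.*

**Lemma 3** *Fix $C_0,\varrho>0$ and let $m$ be large. Let $F_1,\dots,F_J$ take values in $[1/2,2]$, with $\|F_i\|_{C^s}\le L$. Assume the following.*

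1. *The functions $\Gamma=\sum_ic_iF_i$ and $\Phi=\sum_ic'_iF_i$ have known coefficients, with $\sum_i(|c_i|+|c_i'|)\le C_0$ and $\sum_ic'_i=1$.*
2. *We are given $x\in B'\subset B$, where $B'$ and $B$ are cubes with sides $h$ and $H$, and $1\le mH^p\le2^p$.*
3. *A known number $y\in[1/2,2]$ satisfies $|F_i-y|\le m^{-\varrho}$ on $B$, for all $i$.*

*Then, from independent Poisson processes on $B$ with intensities $(m/2)F_i$, one can generate a random variable $V$ such that*
$$
|V|\le C(H/h)^p,\qquad |EV-\Gamma(x)/\Phi(x)|\le C(h^s+H^{2s}).
$$

## 3 Simulation of an i.i.d. sample from dependent observations

### 3.1 Dependency concepts and the estimator

Let $P_t$ and $P_{t,t'}$ be the distributions of $X^t$ and $(X^t,X^{t'})$. The β-mixing coefficient of the pair is $\beta(X^t,X^{t'})=\|P_{t,t'}-P_t\otimes P_{t'}\|_{tot}$.

**Assumption 1** For a constant $C_\beta\ge1$,
$$
\max_t\sum_{t'=1}^T\beta(X^t,X^{t'})\le C_\beta .
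$$

**Assumption 2** For a fixed integer $k\ge2$, any $k$ of the observations are independent.

**Remark 4** Assumption 2 implies Assumption 1. Assumption 1 implies the β-mixing assumption of Klemelä (2006) for every bounded rate function. Like his assumption, it concerns only pairs of observations, and not the σ-algebras of the whole past and future.

Let
$$
\varepsilon=(T\log T)^{-1/(2+d/\gamma+p/s)},\qquad b=\varepsilon^{1/\gamma},\qquad m=Tb^d,
$$
$$
1/h=\lfloor\varepsilon^{-1/s}\rfloor,\qquad D=h^{-p},\qquad 1/H=\lfloor(D/\log T)^{1/p}\rfloor .
$$
Then
$$
D/m\asymp\varepsilon^2\log T. \tag{10}
$$
Lemma 1, applied to $\mathcal L\pi=\pi(\tau_0)$, gives signed weights $p_t$ with
$$
\sum_t|p_t|\le C,\qquad\max_t|p_t|\le C/m,\qquad\Big\|\sum_tp_tf_t-g\Big\|_\infty\le C\varepsilon. \tag{11}
$$
Partition $[0,1]^p$ into cubes of side $h$. Put $K_h(x,y)=K_E(x,y)$ when $x$ and $y$ belong to the same cube $E$, and $K_h(x,y)=0$ otherwise. The corresponding time localized kernel estimator is $\hat f_h(x)=\sum_tp_tK_h(x,X^t)$. We define $\hat f_H$ in the same way.

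Let $l=c_1\log T$, where $c_1>0$ is so small that $e^{4l}\le\min(D^{1/2},1/\varepsilon)$. Put $\eta(0)=1$ and
$$
\eta(z)=\min\Big\{1,\ \big(2-l^{-1}\log(|z|/\varepsilon)\big)_+\Big\},\qquad\phi(z)=z\eta(z).
$$
Thus $\eta(z)=1$ for $|z|\le e^l\varepsilon$, and $\eta(z)=0$ for $|z|\ge e^{2l}\varepsilon$.

**Definition 3** *The damped time localized kernel estimator is*
$$
\hat g=\hat f_H+\phi(\hat f_h-\hat f_H).
$$

### 3.2 Results

**Theorem 2** *Let $\mathcal P$ consist of all the pairs in Definition 1 that satisfy Assumption 1, or of all those that satisfy Assumption 2. In both cases the effective sample size is*
$$
n_T=(T\log T)^{2/(2+d/\gamma+p/s)} .
$$
*Relation (1) is achieved by drawing independent points from the density proportional to the positive part $\hat g_+$.*

If $\hat g_+$ vanishes identically, the output may be arbitrary.

**Proof.** It suffices to prove (1) under Assumption 1 and (2) under Assumption 2. Note that $n_T=\varepsilon^{-2}$.

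Let first $n=\lfloor\delta n_T\rfloor$. Given the data, generate a Poisson process with intensity $2n\hat g_+$. Its points are independent draws from the normalized $\hat g_+$. By Remark 2, it is enough to compare its unconditional distribution with the distribution $\mathbb P_0$ of a Poisson process with intensity $2ng$.

**Bias and variance.** Denote $Z=\hat f_h-\hat f_H$, $U=Z-EZ$ and $\sigma^2(x)=EU(x)^2$. By (3) and (11),
$$
\|E\hat f_h-g\|_\infty\le C\varepsilon,\qquad\|EZ\|_\infty\le C\varepsilon(\log T)^{s/p}\le e^l\varepsilon .
$$
As in Klemelä (2006), we write covariances as integrals with respect to $P_{t,t'}-P_t\otimes P_{t'}$. The variation of this measure has mass $2\beta(X^t,X^{t'})$, and
$$
\sum_{t,t'}|p_tp_{t'}|\,\beta(X^t,X^{t'})\le C/m .
$$
Uniformly in $y$ we have $\int|K_h(x,y)|\,dx\le C$ and $\int K_h(x,y)^2dx\le Ch^{-p}$, and similarly for $H$. Fubini's theorem and (10) give
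$$
\int\operatorname{Var}(\hat f_H)\le C\varepsilon^2,\qquad
\int\sigma^2\le V:=C\varepsilon^2l,\qquad
\iint|EU(x)U(x')|\,dx\,dx'\le\frac Cm. \tag{12}
$$
In particular, $nV\le C\delta l$.

**Removing the small terms.** Let $\xi=\phi(U)$. The function $\eta$ has Lipschitz constant $1/(le^l\varepsilon)$, and $\eta(EZ)=1$. Hence
$$
|\phi(Z)-EZ-\xi|\le|U|\,|\eta(Z)-\eta(U)|+|EZ|\,|\eta(Z)-\eta(EZ)|\le2|U|/l .
$$
It follows that $E\|\hat g-g-\xi\|_2^2\le C\varepsilon^2$. Also $|\xi|\le\sqrt\varepsilon$, so that $g+\xi\ge1/4$.

The squared Hellinger distance between Poisson processes with intensities $\mu_1$ and $\mu_2$ is at most $\int(\sqrt{\mu_1}-\sqrt{\mu_2})^2$. Thus we may replace $\hat g_+$ by $g+\xi$, at the cost of $C\sqrt\delta$ in total variation.

**The second moment.** The quantity $n\|\xi\|_2^2$ may be of order $\delta\log T$, so a Hellinger bound cannot remove $\xi$. We use instead the second moment method for mixtures.

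Let $\Omega=\{\|U\|_2^2\le V/\sqrt\delta\}$. Then $P(\Omega)\ge1-\sqrt\delta$. Primes denote an independent copy of the data. Let $L_\xi$ be the likelihood ratio, with respect to $\mathbb P_0$, of the process with intensity $2n(g+\xi)$. We have
$$
\int L_\xi L_{\xi'}\,d\mathbb P_0=e^I,\qquad I=2n\int\xi\xi'/g .
$$
We approximate $I$ by $I_0=2n\int\eta(\sigma)^2UU'/g$. Points with $\sigma(x)=0$ can be ignored. Where $\eta(\sigma)\ne0$ we have $\sigma\le e^{2l}\varepsilon$. Thus (10) and (12) give
$$
EI_0^2\le Cn^2e^{4l}\varepsilon^2/m\le CD^{-1/2}\log T .
$$
On $\Omega\cap\Omega'$ we have $|I_0|\le C\sqrt\delta\log T$. Since $D$ grows as a power of $T$, for small $\delta$,
$$
E\big[e^{2|I_0|};\Omega\cap\Omega'\big]\le1+2T^{C\sqrt\delta}E|I_0|=1+o(1). \tag{13}
$$

Let $\zeta=\xi-\eta(\sigma)U$. Then
$$
|I-I_0|\le4n\int(|\zeta||U'|+|U||\zeta'|),\qquad
l|\zeta|\le|U|\,\big|\log(|U|/\sigma)\big| .
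$$
For $w\ge0$ and $y\ge1$ we have $w|\log w|\le1+yw+ye^{-y}w^2$, as is seen by considering the ranges $w\le1$, $1<w\le e^y$ and $w>e^y$. Hence, simultaneously for all $y\ge1$,
$$
l|\zeta|\le\sigma+y|U|+ye^{-y}U^2/\sigma .
$$
Let $\Xi=V^{-1}\int(U^2|U'|+U'^2|U|)/\sigma$, so that $E\Xi\le2$. Choose $y=\log(e+\Xi)$. On $\Omega\cap\Omega'$, the Cauchy–Schwarz inequality gives
$$
|I-I_0|\le C\sqrt\delta\,y\,(1+e^{-y}\Xi)\le C\sqrt\delta\log(e+\Xi). \tag{14}
$$
By (13), (14), and the inequalities of Cauchy–Schwarz and Jensen,
$$
E[e^I;\Omega\cap\Omega']\le1+C\sqrt\delta+o(1).
$$
The truncated likelihood ratio $\bar L=E[L_\xi;\Omega]$ therefore satisfies
$$
\int(\bar L-1)^2d\mathbb P_0=E[e^I;\Omega\cap\Omega']-2P(\Omega)+1\le C\sqrt\delta+o(1).
$$
The total error is at most $C\delta^{1/4}+o(1)$. We have proved (1).

**A family of densities.** Let now $n=\lfloor Rn_T\rfloor$. Let $B_1,\dots,B_D$ be the cubes of side $h$. Let $\psi\ne0$ be smooth and compactly supported in $(0,1)^p$, with $|\psi|\le1$ and $\int\psi=0$, and let $\psi_j$ be its copy on $B_j$. With $\chi$ as in the proof of Theorem 1, define
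$$
g_u=1+A(u)\sum_j\theta_j\psi_j,\qquad A(u)=c_0\varepsilon\chi((u-\tau_0)/b),\qquad\theta\in\{-1,1\}^D .
$$
For a small $c_0$ these collections belong to $\mathcal G$. Write again $A_t=A(\tau(t))$.

We generate $X^t$ in two steps. First we draw a label $(j_t,z_t)\in\{1,\dots,D\}\times\{-1,1\}$, where the value $(j,z)$ has probability $(1+z\theta_jA_t)/(2D)$. Then, independently for each $t$, we draw $X^t$ from the density $D(1+z_t\psi_{j_t})$ on $B_{j_t}$.

Let $W$ be the vector of labels, and let $P_\theta$ be its distribution when the labels are independent. The second step does not depend on $\theta$. Hence any simulation procedure induces a kernel $\mathcal K(w,dy)$ on the label vectors.

**Dependent labels.** We construct $k$-wise independent labels which, with high probability, belong to a list of polynomial length. The correction to exact independence follows an idea of Alon, Goldreich and Mansour (2003).

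Let $M=T^{8k}$. Draw $w_1,\dots,w_M$ independently from $P_\theta$, and let $\hat P$ be their empirical distribution. For each coordinate choose an orthonormal basis that contains the constant function, and form the product basis of $L_2(P_\theta)$. Let $\varphi$ range over the nonconstant basis functions that depend on at most $k$ labels.

There are at most $(2DT)^k$ such functions, each is bounded by $(4D)^{k/2}$, and $E|\int\varphi\,d\hat P|\le M^{-1/2}$. Since $D\le T$, the function
$$
\Psi=\sum_\varphi\Big(\int\varphi\,d\hat P\Big)\varphi
$$
satisfies $\|\Psi\|_\infty\le1/T$ with probability tending to one. On this event
$$
\mu=(1-1/T)\hat P+\big[1/T-(1-1/T)\Psi\big]P_\theta \tag{15}
$$
is a probability measure, and its second term is a positive measure of mass $1/T$. We have $\int\varphi\,d\mu=0$ for all $\varphi$. Thus labels drawn from $\mu$ produce observations which have the densities $f_t$ and satisfy Assumption 2.

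**The test.** For $y=(y^1,\dots,y^n)$, let $S(y)\in\mathbf R^D$ have the coordinates $\sum_i\psi_j(y^i)$. Put $a=nc_0\varepsilon\|\psi\|_2^2/4\asymp\sqrt{Rn}$ and
$$
\mathcal A_\theta=\big\{y:\ \langle\theta,S(y)\rangle\ge2a,\ \ \|S(y)\|^2\le\sqrt R\,n\big\}.
$$
Under $g^{\otimes n}$, the variable $\langle\theta,S\rangle$ has mean $4a$ and variance at most $n$, and $E\|S\|^2\le2n$. Thus $g^{\otimes n}(\mathcal A_\theta)\ge1-C/\sqrt R$.

We exclude the outputs that identify a member of the list, as in converse theorems for channel resolvability (Han and Verdú, 1993). The Lebesgue decomposition of $\mathcal K(w,\cdot)$ gives a set $E_w$, of Lebesgue measure at most $M^{-2}$, outside which $\mathcal K(w,dy)\le M^2dy$. The set $\bigcup_iE_{w_i}$ has Lebesgue measure at most $1/M$, and $\int(g^{\otimes n})^2\le e^{CR}$. Hence, for every list,
$$
g^{\otimes n}\Big(\mathcal A_\theta\setminus\bigcup_iE_{w_i}\Big)\ge1-C/\sqrt R-o(1). \tag{16}
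$$
By (15), the probability of the same set under $\mathcal K\mu$ is at most
$$
\frac1T+\frac1M\sum_{i=1}^M\mathcal K(w_i,\mathcal A_\theta\setminus E_{w_i}). \tag{17}
$$
Let $\theta$ be uniform, $W\sim P_\theta$ and $Y\sim\mathcal K(W,\cdot)$. The expectation of (17) over $\theta$ and the list is $1/T+P(Y\in\mathcal A_\theta\setminus E_W)$. We bound this probability.

Given $(W,Y)$, the coordinates $\theta_j$ are independent, with means
$$
\bar\theta_j=\tanh x_j,\qquad x_j=\sum_{t:j_t=j}z_t\operatorname{artanh}A_t .
$$
By Chebyshev's inequality,
$$
P\big(\langle\theta-\bar\theta,S(Y)\rangle\ge a,\ \|S(Y)\|^2\le\sqrt R\,n\big)\le C/\sqrt R. \tag{18}
$$

Let $\rho_j=\sum_{t:j_t=j}(\operatorname{artanh}A_t)^2$. The indexes $j_t$ are independent and uniform, at most $Cm$ of the numbers $A_t$ are nonzero, and $m/D\ge T^c$. Binomial tail bounds and (10) show that the event $\Omega_1=\{\max_j\rho_j\le C/\log T\}$ has probability tending to one.

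Given $(j_t)$, the variables $x_j$ are independent and symmetric. We apply Hoeffding's lemma conditionally on $\theta_j$. On $\Omega_1$ this gives, for real $q$,
$$
E\big[e^{q\bar\theta_j}\mid(j_t)\big]\le E\big[\cosh(qx_j)\mid(j_t)\big]\le\cosh(q\rho_j)\,e^{q^2\rho_j/2}\le e^{q^2\rho_j}.
$$
Thus for each fixed $y$ with $\|S(y)\|^2\le\sqrt R\,n$,
$$
P\big(\Omega_1,\ \langle\bar\theta,S(y)\rangle\ge a\big)\le T^{-c\sqrt R}. \tag{19}
$$

**Collecting the results.** Outside $E_W$ we have $\mathcal K(W,dy)\le M^2dy$. Integrating (19) over $y$ and adding (18), we get
$$
P(Y\in\mathcal A_\theta\setminus E_W)\le C/\sqrt R+M^2T^{-c\sqrt R}+o(1).
$$
For large $R$ the middle term tends to zero. Hence there are a parameter $\theta$ and a list, with $\|\Psi\|_\infty\le1/T$, for which (17) is at most $C/\sqrt R+o(1)$. Together with (16), this proves (2). $\square$

**Remark 5** Klemelä (2006) calls a time series locally stationary when vectors of its lagged observations are locally identically distributed. If the sequence of these vectors satisfies Definition 1 and Assumption 1, then the resampling procedure of Theorem 2 applies to it, with $p$ equal to the dimension of the vectors. We do not claim optimality in that case, because the construction used for (2) does not respect the overlap between the vectors.

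## A Proof of Lemma 1

After reflections, we may assume that all the coordinates of $\tau_0$ are at most $1/2$. Let $b'=\lceil Nb\rceil/N$, so that $b\le b'\le2b$. For $i\in\{1,\dots,\lceil\gamma\rceil\}^d$, let $W_i$ consist of the grid points in $\tau_0+b'(i+[0,1)^d)$. These sets are disjoint translates of one another, and they have the required size and location.

Put $\tilde \pi(v)=\pi(\tau_0+b'v)$. Then $\operatorname{ave}_{W_i}\pi=(\mathcal S\tilde \pi)(i)$, where $(\mathcal S\tilde \pi)(v)=E\tilde \pi(v+U)$, and $U\in[0,1)^d$ is a random vector whose distribution does not depend on $i$.

On the polynomials of degree less than $\gamma$, the operator $I-\mathcal S$ has a bounded norm and lowers the degree. Thus $\mathcal S^{-1}=\sum_{0\le j<\gamma}(I-\mathcal S)^j$ has a bounded norm. Lagrange interpolation recovers $\mathcal S\tilde \pi$ from its values at the points $i$. Hence every coefficient of $\tilde \pi$ is a linear combination of the averages $\operatorname{ave}_{W_i}\pi$, with bounded weights. The claim follows by applying $\mathcal L$ to the monomials and using $b'\ge b$. $\square$

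## B Proof of Lemma 3

Write $\Gamma_H=\Pi_B\Gamma(x)$ and $\Gamma_h=\Pi_{B'}\Gamma(x)$, and define $\Phi_H$ and $\Phi_h$ similarly. Since $\sum_ic_i'=1$, both $\Phi(x)$ and $\Phi_H$ are within $Cm^{-\varrho}$ of $y$. We linearize the ratio at $(\Gamma_H,\Phi_H)$ and apply (3), to get
$$
\frac{\Gamma(x)}{\Phi(x)}=\frac{\Gamma_H}{\Phi_H}+\frac{\Gamma_h}{\Phi_H}-\frac{\Gamma_H\Phi_h}{\Phi_H^2}+O(h^s+H^{2s}). \tag{20}
$$
Each term contains at most one factor at the fine resolution $h$.

By random marking we split each process into $M_0$ independent copies, with intensities $\mu F_i$, where $\mu=m/(2M_0)$. The constant $M_0$ is fixed below. Say that a number $z$ is *available with bound $A$* if a bounded number of the copies yields a variable $Z$ with
$$
|Z|\le A,\qquad|EZ-z|\le CAH^{2s}.
$$
By using separate copies for separate terms, we see that sums and products of available numbers are available. Their bounds are the sums and products of the bounds.

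Reciprocals can be treated as follows. Suppose that $z$ is available with a constant bound, and that a known number $\tilde z\ge c$ satisfies $|z-\tilde z|\le Cm^{-\varrho}$. With $j_0=\lceil2s/(p\varrho)\rceil$,
$$
\frac1z=\frac1{\tilde z}\sum_{j=0}^{j_0-1}\Big(1-\frac z{\tilde z}\Big)^j+O(H^{2s}).
$$
Thus $1/z$ is available with a constant bound.

Let $E$ be one of the cubes $B$ and $B'$. The indicator that a copy has no point in $E$ has mean $z_E=\exp(-\mu\int_EF_i)$. This number is within $Cm^{-\varrho}$ of $\exp(-\mu|E|y)\ge c$. Hence $1/z_E$ is available with a constant bound.

Consider next the variable which equals $\mu^{-1}K_E(x,X)$ when a copy has exactly one point $X$ in $E$, and which is zero otherwise. Its mean is $z_E\Pi_EF_i(x)$, and by (3) it is bounded by $C|B|/|E|$. Multiplication by $1/z_E$ shows that $\Pi_EF_i(x)$ is available with bound $C|B|/|E|$.

Consequently $\Gamma_H$, $\Phi_H$ and $1/\Phi_H$ are available with constant bounds, while $\Gamma_h$ and $\Phi_h$ are available with bound $C(H/h)^p$. The sum of the three main terms in (20) is therefore available with bound $C(H/h)^p$. The number of copies used depends only on $J$ and $j_0$, and we take it as $M_0$.

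It remains to control the bias of this construction, which is $C(H/h)^pH^{2s}$ as it stands. If $h\ge H^2$, then $(H/h)^p\le H^{-p}$. We run the same construction with accuracy $H^{2s+p}$ in place of $H^{2s}$ in the definition of availability, that is, with $j_0=\lceil(2s+p)/(p\varrho)\rceil$. Its bias is then at most $CH^{2s}$, and (20) gives the claim. If $h<H^2$, we first enlarge $B'$ to a cube of side $H^2$ inside $B$. This decreases $(H/h)^p$ and leaves the error at most $CH^{2s}$. $\square$
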